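# When Can a Rotation-Invariant Test of Portfolio Efficiency Detect Sparse Alpha?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ridge-regularized Gibbons-Ross-Shanken test is rotation-invariant and valid for non-Gaussian returns. We ask whether another invariant test can exploit non-Gaussianity to beat it when the number of assets, $P$, is proportional to the sample size, $T$. Our residuals are i.i.d. sums of a standard Gaussian shock and a symmetric shock $v$ with nine moments. If $\lim P/T>1+2E[v^4]$, no invariant test exceeds the Gaussian local power bound, however sparse the alpha. For rare, large jumps that carry a small share of the variance, we find the critical value of $P/T$, including its leading constant. Above it, the Gaussian bound holds. Below it, an invariant test based on exhaustive search detects one mispriced asset at $\|\alpha\|^2\asymp\log P/T$ instead of $\sqrt P/T$. The critical value can be arbitrarily large.

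**Keywords:** efficient portfolio, rotation invariance, sparse alpha, jumps, power envelope

**JEL:** C12, C55, G12

## 1 Introduction

Tests of zero alpha with many assets appear to face a trade-off. Thresholding tests, such as that of Fan, Liao and Yao (2015) (FLY), detect one mispriced asset when its squared alpha is of order $\log P/T$. Their verdict changes if the assets are repackaged into orthonormal portfolios. Chernov, Kelly, Malamud and Schwab (2025) (CKMS) extend the Gibbons, Ross and Shanken (1989) test to $P>T$ in a way that survives such repackaging, but their test needs a squared alpha of order $\sqrt P/T$.

With Gaussian residuals of equal variance, the trade-off is unavoidable, because a rotation makes a sparse alpha dense without changing the noise. CKMS, however, allow any innovation distribution with four moments. Independent non-Gaussian shocks single out a basis, and an invariant test might learn that basis from the data. The limit distribution of their statistic is universal, but this does not imply that the best attainable power is universal.

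We show that the answer depends on complexity, $c=\lim P/T$. We take residuals that are i.i.d. across assets and dates, each the sum of a standard Gaussian shock and a symmetric shock $v$ with nine moments.

First, suppose $c>1+2E[v^4]$. The local power of every invariant test then depends on alpha only through its length, and it cannot exceed the formula in Proposition 9 of CKMS. Their test approaches this bound as the ridge penalty grows. Thus neither the rate nor the constant can be improved, even by a researcher who knows the residual distribution.

Second, let $v$ be a jump of size $\pm b$ that occurs with probability $q$, and put

$$c_*=\frac{qb^4}{4\log(1/q)}. \tag{1}$$

When $qb^2$ is small and $c_*$ is large, $c_*$ is a sharp threshold. Slightly above it, the Gaussian bound holds. Slightly below it, an invariant test attains the FLY rate. For every $c$, therefore, there is an innovation distribution allowed by CKMS under which their detection boundary for sparse alpha improves by a factor of order $\sqrt P/\log P$ with no loss of invariance.

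Earlier work improves regularized tests within families of quadratic statistics. Li, Aue, Paul, Peng and Wang (2020) tune the ridge penalty, and Zhao and Zhuang (2026) aggregate across penalties. Li, Aue and Paul (2020) allow nonlinear shrinkage, and Robinson and Latimer (2025) optimize it for $c<1$. Our bound covers all invariant tests, so it concerns the whole distribution of the $T\times T$ Gram matrix of returns. The total variation approximation of Bubeck and Ganguly (2018) for non-Gaussian Gram matrices requires $P\gg T^3$. We work with $P$ proportional to $T$, and compare non-Gaussian Gram distributions with each other, two assets at a time.

Our test is related to independent component analysis, for which Auddy and Yuan (2023) establish a sample complexity linear in the dimension. Here $T/P$ may be arbitrarily small. In a related matrix factorization model, Barbier, Camilli, Ko and Okajima (2025) use simulations and mean-field arguments to predict a transition out of a universal phase.

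Several tools are borrowed. The scan statistic comes from sparse principal components (Berthet and Rigollet, 2013). The constant in (1) corresponds to the threshold for one sparse spike in Gaussian noise, due to Banks, Moore, Vershynin, Verzelen and Xu (2018) and Perry, Wein and Bandeira (2020), and we adapt their conditioning on the noise. In our problem, $P$ spikes are present under both hypotheses, and the hypothesis concerns the mean. We also use hidden-direction second moments (Diakonikolas, Kane and Stewart, 2017), random signs (Ingster and Suslina, 2003), least favorable submodels (Stein, 1956), and Lindeberg's replacement method.

## 2 Invariant Tests

### 2.1 The Setup

Excess returns on $P$ test assets and on a candidate portfolio satisfy

$$R_t=\alpha+\beta R_t^M+\varepsilon_t,\qquad t=1,\dots,T.$$

Let $R$ be the $P\times T$ matrix of returns, and let $f=(R_t^M)_{t\le T}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

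**Assumption 1** *We have $P/T\to c\in(0,\infty)$. Furthermore,*

- *The $R_t^M$ are i.i.d., bounded, non-constant, and independent of the residuals.*
- *We have $\varepsilon_{i,t}=g_{i,t}+v_{i,t}$, with all summands independent and $g_{i,t}\sim N(0,1)$. The $v_{i,t}$ are copies of a fixed symmetric variable $v$ with $E|v|^9<\infty$.*

Put $s=E[v^2]$, so that the residual covariance matrix is $\Sigma_P=(1+s)I$. The population and sample Sharpe ratios of $R^M$ are $\theta_M$ and $\hat\theta_M$.

A test $\phi(R,f)\in[0,1]$ is *invariant* if

$$\phi(OR+df',f)=\phi(R,f)$$

for every orthogonal matrix $O$ and every $d\in\mathbb R^P$. Such a test is unaffected by rotating the assets or hedging them with the candidate portfolio. The CKMS test is invariant for every ridge penalty. Our results on power also apply when the observed assets are an unknown rotation of those in Assumption 1.

### 2.2 The Gaussian Benchmark

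Consider deterministic local alternatives with

$$\frac{T\|\alpha\|^2}{\sqrt P}\to\eta<\infty,\qquad\text{and put}\qquad \lambda=\frac{\eta}{\sqrt2\,(1+s)(1+\theta_M^2)}. \tag{2}$$

Let $\bar\alpha$ be the vector of least-squares intercepts. Appendix A.1 verifies that a version of the Bai and Saranadasa (1996) statistic satisfies

$$\frac{T\|\bar\alpha\|^2/(1+\hat\theta_M^2)-P(1+s)}{(1+s)\sqrt{2P}}\ \xrightarrow{d}\ N(\lambda,1). \tag{3}$$

With critical value $\zeta$, its limiting power is $\Phi(\lambda-\zeta)$. This is the formula in Proposition 9 of CKMS.

Under their random local alternatives, Theorems 7 and C.3 of CKMS give the ridge test with penalty $z$ the drift

$$\lambda\left(1-\frac{c(1+s)^2}{(1+s+Z_*)^2}\right)^{1/2},$$

where $Z_*>z$ is their effective shrinkage. This drift tends to $\lambda$ as $z\to\infty$.

## 3 Power of Invariant Tests

### 3.1 High Complexity

**Theorem 1** *Suppose that Assumption 1 holds and $c>1+2E[v^4]$. Let $\phi_T$ be any invariant tests, and let $\alpha$ satisfy (2).*

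- *If $\|\tilde\alpha\|=\|\alpha\|$, then $E_\alpha[\phi_T]-E_{\tilde\alpha}[\phi_T]\to0$.*
- *If $\limsup E_0[\phi_T]\le\Phi(-\zeta)$, then $\limsup E_\alpha[\phi_T]\le\Phi(\lambda-\zeta)$.*

See Appendix A.

By (3), the bound is attained. Size control is required only at the true residual distribution, so the test may be tailored to it.

The proof shows that an invariant test cannot distinguish a shift of the residuals from an exponential tilt whose mean has the same length. A shift carries the full Fisher information of the residual density. A tilt carries only the reciprocal of its variance, as in the Gaussian case.

The bound on the rate also holds for heterogeneous assets, including assets with unequal variances.

**Proposition 2** *Modify Assumption 1 so that each asset has its own symmetric distribution of $v_{i,t}$, with uniformly bounded ninth moments. If $c>1+2\sup_iE[v_{i,t}^4]$ and $\|\alpha\|^2=o(\sqrt P/T)$, then $E_\alpha[\phi_T]-E_0[\phi_T]\to0$ for all invariant tests.*

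See Appendix A.

### 3.2 Rare Jumps

Now let $v=bJ$, where $J$ equals $1$ and $-1$ with probability $q/2$ each, and is zero otherwise. The parameters $b>0$ and $q\le1/2$ stay fixed as $T\to\infty$. We have $s=qb^2$ and $E[v^4]=qb^4$.

**Theorem 3** *For every $\gamma\in(0,1)$ there is $\delta_0>0$ with the following property. Suppose that Assumption 1 holds with $v=bJ$, where $qb^2\le\delta_0$ and $c_*\ge1/\delta_0$.*

*(a) If $c>(1+\gamma)c_*$, both conclusions of Theorem 1 hold.*

*(b) If $c<(1-\gamma)c_*$, there are invariant tests $\phi_T^*$ and a constant $C$ such that $E_\alpha[\phi_T^*]\to1$ whenever $\|\alpha\|$ is bounded and*

$$\max_i\alpha_i^2\ge C\,\frac{\log P}{T}.$$

*When $\alpha=0$, their rejection probability tends to zero. This remains true if $\varepsilon_t=\Sigma_P^{1/2}u_t$, where $\Sigma_P$ is arbitrary and the $u_{i,t}$ are i.i.d. from any fixed centered distribution with four moments.*

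See Appendices B and C.

For example, $b=q^{-1/3}$ satisfies the conditions for all small $q$, and $c_*\to\infty$ as $q\to0$. Part (b) is therefore non-vacuous at every complexity. It also shows that the condition in Theorem 1 cannot, in general, be weakened by more than a factor logarithmic in $E[v^4]$.

Because its size vanishes, $\phi_T^*$ is a power enhancement in the sense of FLY. Rejecting when either $\phi_T^*$ or the CKMS test rejects preserves invariance and asymptotic size, and loses no power.

### 3.3 The Test Below the Threshold

Fix a small $\delta>0$, depending on $\gamma$. Put $T_1=\lfloor(1-\delta)T\rfloor$ and $n_0=\lfloor(1-2\delta)qT\rfloor$. Let $R^{(1)}$ contain the first $T_1$ observations. Let $\Pi$ be the projection in $\mathbb R^{T_1}$ that removes the constant and the factor.

- Call $e\in\{-1,0,1\}^{T_1}$ a *pattern* if it has $n_0$ nonzero entries. Retain the pattern if $\|e-\Pi e\|^2\le\sqrt T$ and
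$$\|R^{(1)}\Pi e\|^2/n_0\ge P(1+s)+(1-\delta)b^2n_0. \tag{4}$$
- Go through the retained patterns in a fixed order. Add $e$ to a list if $|e'\tilde e|\le2^{-10}n_0$ for every $\tilde e$ already listed. Stop if the list reaches $P^2$ members.
- For each listed $e$, form the portfolio $w=R^{(1)}\Pi e/\|R^{(1)}\Pi e\|$.
- Divide the remaining dates into $\lceil30\log P\rceil$ blocks of nearly equal length. In each block, regress $w'R_t$ on a constant and $R_t^M$. Reject if, for some listed portfolio, at least three quarters of the intercepts are positive, or at least three quarters are negative.

Rotation and hedging leave the list and all the intercepts unchanged, so the test is invariant. It is tuned to the residual distribution, and its first step takes exponential time. Its purpose is to establish what invariance permits.

### 3.4 An Economic Interpretation of the Threshold

An invariant test cannot see asset labels, but it can see that the cross-sections of returns on two dates resemble each other. They do so slightly when the same asset jumps on both dates. Adding up the signed return vectors over one asset's jump dates produces a portfolio with a non-vanishing weight on that asset.

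Heuristically, the true dates raise the left side of (4) by $sT$. A false pattern has standard deviation about $\sqrt{2P}$, and there are about $\exp(qT\log(1/q))$ patterns. The best false pattern thus gains about $2\sqrt{PqT\log(1/q)}$. The two gains are equal at $c=c_*$. Theorem 3(a) shows that, once this search fails, no other invariant use of the jumps improves local power.

## 4 Conclusion

For i.i.d. symmetric residuals with a Gaussian component and nine moments, the CKMS power formula is the exact limit for invariant tests at high complexity. With rare, large jumps, it ceases to be the limit at an explicit threshold, below which invariance costs only a constant factor against a single mispriced asset. We have not determined the power bound for general covariance matrices or skewed shocks, or whether a fast algorithm can realize the gain below the threshold.

## References

Auddy, A. and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

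Bai, Z. and H. Saranadasa, "Effect of high dimension: By an example of a two sample problem," *Statistica Sinica*, 1996, 6.

Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Transactions on Information Theory*, 2018, 64.

Barbier, J., F. Camilli, J. Ko, and K. Okajima, "Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance," *Physical Review X*, 2025, 15.

Berthet, Q. and P. Rigollet, "Optimal detection of sparse principal components in high dimension," *Annals of Statistics*, 2013, 41.

Bubeck, S. and S. Ganguly, "Entropic CLT and phase transition in high-dimensional Wishart matrices," *International Mathematics Research Notices*, 2018.

Chernov, M., B. Kelly, S. Malamud, and J. Schwab, "A test of the efficiency of a given portfolio in high dimensions," NBER Working Paper 33565, 2025.

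Diakonikolas, I., D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

Fan, J., Y. Liao, and J. Yao, "Power enhancement in high-dimensional cross-sectional tests," *Econometrica*, 2015, 83.

Gibbons, M., S. Ross, and J. Shanken, "A test of the efficiency of a given portfolio," *Econometrica*, 1989, 57.

Ingster, Yu. and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

Li, H., A. Aue, and D. Paul, "High-dimensional general linear hypothesis tests via non-linear spectral shrinkage," *Bernoulli*, 2020, 26.

Li, H., A. Aue, D. Paul, J. Peng, and P. Wang, "An adaptable generalization of Hotelling's $T^2$ test in high dimension," *Annals of Statistics*, 2020, 48.

Perry, A., A. Wein, and A. Bandeira, "Statistical limits of spiked tensor models," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2020, 56.

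Robinson, B. and V. Latimer, "Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions," arXiv:2502.02006, 2025.

Stein, C., "Efficient nonparametric testing and estimation," *Third Berkeley Symposium*, 1956.

Zhao, P. and D. Zhuang, "Cauchy-aggregated ridge tests for high-dimensional factor pricing models," arXiv:2610.06112, 2026.

## A Proofs of Theorem 1 and Proposition 2

### A.1 Removing the Factor

Condition on $f$, and define

$$\psi=(1+\hat\theta_M^2)^{1/2}\Big(\mathbf 1-\frac{f'\mathbf 1}{f'f}f\Big),\qquad a=\frac{\alpha}{(1+\hat\theta_M^2)^{1/2}}.$$

Then $\|\psi\|^2=T$. Almost surely, the entries of $\psi$ stay bounded and $\hat\theta_M\to\theta_M$. The conditional limits below hold unconditionally by dominated convergence.

Let $U=(\varepsilon_{i,t})$. A suitable hedge turns $R$ into $X=a\psi'+U$. By rotation invariance, the test is then a function of the Gram matrix $X'X$.

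We also have $T\|\bar\alpha\|^2/(1+\hat\theta_M^2)=\|\sqrt T a+U\psi/\sqrt T\|^2$. The cross term is $O_P(T^{1/4})$. The coordinates of $U\psi/\sqrt T$ are i.i.d. and asymptotically $N(0,1+s)$, with variance $1+s$ and bounded eighth moments. Lyapunov's theorem gives (3).

### A.2 Moving Alpha Between Two Assets

We define two types of random rows, each with an *amplitude* $x\in\mathbb R$ and a *mass* $y=x^2$. Both have the form $r=m+g\in\mathbb R^T$, with $g\sim N(0,I)$ independent of $m$. Put $p=T^{-1/4}x$. Draw the magnitudes $|v_t|$ as in Assumption 1, and then conditionally independent signs $\sigma_t$.

- A *shifted* row has fair signs and $m_t=p\psi_t+\sigma_t|v_t|$.
- A *tilted* row has $m_t=h\psi_t+\sigma_t|v_t|$, where $h=p/(1+s)$ and $\Pr(\sigma_t=\pm1)=\frac12(1\pm\tanh(h\psi_t|v_t|))$.

Given the magnitudes, the density of a tilted row relative to the null is proportional to $e^{h\psi'r}$. Both types coincide with the null at $x=0$. Replacing $x$ by $-x$ replaces $r$ by $-r$ in distribution, so the Gram distribution depends on the amplitudes only through the masses. The rows of $X$ are shifted, with masses $\sqrt T a_i^2$.

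Suppose $c>1$, and put $N=P-T$. Take two independent rows of given types, with amplitudes $x=(x_1,x_2)$. Let $M$ and $V$ be the $2\times T$ matrices of their entries $m_t$ and $\sigma_t|v_t|$. Define

$$Y=FM+Z,$$

where $F$ is a uniformly distributed $N\times2$ matrix with orthonormal columns, $Z$ is standard Gaussian, and $F,M,Z$ are independent.

For a set $\mathcal A$ of pairs $(V,Y)$, define the truncated likelihood ratio

$$L_x(Y)=E_{F,V}\big[e^{\langle FM,Y\rangle-\|M\|^2/2}\,\mathbf 1_{\mathcal A}(V,Y)\big].$$

Tildes denote an independent copy with amplitudes $\tilde x$. Put $\Theta=F'\tilde F$ and $Y^*=FM+\tilde F\tilde M+Z$. Completing the square gives the inner product under the standard Gaussian measure:

$$\langle L_x,L_{\tilde x}\rangle=E\big[e^{\langle\Theta,M\tilde M'\rangle}\mathbf 1_{\mathcal A}(V,Y^*)\mathbf 1_{\mathcal A}(\tilde V,Y^*)\big]. \tag{A.1}$$

Let $\Xi$ be a $2\times2$ standard Gaussian matrix. Then $\sqrt N\Theta\xrightarrow{d}\Xi$. Moreover, for every convex $\varphi$,

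$$E[\varphi(\Theta)]\le E[\varphi(\Xi/\kappa_N)],\qquad\text{where }\kappa_N^2/N\to1. \tag{A.2}$$

To see this, write an $N\times2$ Gaussian matrix as $G=F(G'G)^{1/2}$. Then $E[G\mid F]=\kappa_NF$, and $\Theta$ is distributed as the top block of $F$. Jensen's inequality gives (A.2).

Let $K$ be the average of $e^{\langle\Theta,V\tilde V'\rangle}$ over fair signs, given $\Theta$ and the magnitudes.

**Condition A** *There are a set $\mathcal A$ and an event $\mathcal B$, determined by the magnitudes of $V$ and $\tilde V$, such that the following hold uniformly over row types and bounded real amplitudes.*

1. *$\Pr((V,Y)\notin\mathcal A)=o(1/T)$.*
2. *$\langle L_x,L_{\tilde x}\rangle=\Psi_T(x,\tilde x)+o(T^{-2})$, where $\Psi_T(x,\tilde x)=E[\mathbf 1_{\mathcal B}e^{\langle\Theta,M\tilde M'\rangle}]$.*
3. *$\Pr(\mathcal B)\to1$, and $E[\mathbf 1_{\mathcal B}K^{1+\delta'}]=O(1)$ for some $\delta'>0$. On $\mathcal B$, all four rows satisfy $\max_t|v_t|\le T^{0.23}$ and $\sum_tv_t^4\le CT$.*

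**Lemma A.1** *Suppose that $c>1$ and Condition A holds. Consider $P$ independent rows, each shifted or tilted. Transfer mass $d$ between two of them, whose total mass is at most a fixed constant. The distribution of the Gram matrix changes in total variation by at most $o(1)\,d+o(1/T)$, uniformly over all these choices.*

**Proof.** *Step 1: Reduction to two rows.* Given their vectors $m$, the other $P-2$ rows are Gaussian with a mean matrix of rank at most $T$. Rotate them so that $N-2$ rows have mean zero. These $N-2$ rows are standard Gaussian and independent of all the rest. Together with the two selected rows, they have a Gram matrix distributed as $Y'Y$.

The full Gram matrix is therefore distributed as $Y'Y$ plus an independent matrix that the transfer does not affect. By part 1 of Condition A, the total variation distance is at most $\|L_x-L_{x^\circ}\|_{L^2}+o(1/T)$, where $x$ and $x^\circ$ are the old and new amplitudes.

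*Step 2: An analytic bound.* Given $\Theta$ and the magnitudes, the expectation of $e^{\langle\Theta,M\tilde M'\rangle}$ is a product $\prod_tk_t(p,\Theta)$, where $p=T^{-1/4}(x,\tilde x)$. Each $k_t$ is a sum over sixteen sign configurations, and $K=\prod_tk_t(0,\Theta)$.

Let $\omega_t$ be one plus the largest of the four magnitudes at date $t$. Allow complex $p$ with $\|p\|\le r_0/\omega_t$. Also allow complex $\Theta$ within $r_0/\omega_t^2$ of a real $\Theta_0$ with $\|\Theta_0\|\le2$. Each of the sixteen terms then equals $1+O(r_0)$ times its positive value at $(0,\Theta_0)$. For a small constant $r_0$, the function

$$l_t(p,\Theta)=\log\frac{k_t(p,\Theta)}{k_t(0,\Theta)}$$

is thus analytic and bounded by one on this domain.

It vanishes at $p=0$ and at $\Theta=0$. Reversing all four signs shows that it is even in $p$. Schwarz's lemma gives $|l_t|\le C\omega_t^2\|p\|^2$. Cauchy's estimates in $\Theta$ then give, for real $\Theta$,

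$$|l_t|\le C\omega_t^4\|p\|^2\|\Theta\|,\qquad |l_t-\mu_t'\Theta\tilde\mu_t|\le C\omega_t^6\|p\|^2\|\Theta\|^2, \tag{A.3}$$

where $\mu_t$ is the mean of column $t$ of $M$ given the magnitudes.

Fix any polydisc of complex amplitudes. On $\mathcal B$, it lies in the above domain for large $T$, and (A.3) yields

$$\Big|\prod_tk_t(p,\Theta)\Big|\le Ke^{C\sqrt T\|\Theta\|}.$$

By part 3 of Condition A, (A.2), and Hölder's inequality, the right side times $\mathbf 1_{\mathcal B}$ is uniformly integrable. Hence $\Psi_T$ is analytic and uniformly bounded on the polydisc.

*Step 3: The limit.* We have

$$\mu_{k,t}=T^{-1/4}x_k\psi_t\chi_{k,t}+O(T^{-3/4}\omega_t^4).$$

Here $\chi_{k,t}=1$ for a shifted row and $\chi_{k,t}=(1+v_{k,t}^2)/(1+s)$ for a tilted row. In both cases $E[\chi_{k,t}]=1$. Since $\|\Theta\|=O_P(T^{-1/2})$, the law of large numbers and (A.3) give

$$\sum_tl_t=\sqrt T\,x'\Theta\tilde x+o_P(1).$$

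Likewise,

$$\log K=\tfrac12\sum_{t,k,l}\Theta_{kl}^2v_{k,t}^2\tilde v_{l,t}^2+O\Big(\|\Theta\|^3\sum_t\omega_t^6\Big)=\tfrac12s^2T\|\Theta\|^2+o_P(1).$$

Fatou's lemma and part 3 of Condition A imply $s^2<c-1$. Uniform integrability and a Gaussian integral now show that

$$\Psi_T(x,\tilde x)\to\Big(1-\frac{s^2}{c-1}\Big)^{-2}\exp\left(\frac{(x_1^2+x_2^2)(\tilde x_1^2+\tilde x_2^2)}{2(c-1-s^2)}\right). \tag{A.4}$$

*Step 4: Small transfers.* The distribution of $\Theta$ is unchanged when one row or column changes sign. Thus $\Psi_T$ is even in each amplitude, and so is analytic in the four masses. By Vitali's theorem, its derivatives in the masses converge locally uniformly.

The limit (A.4) depends only on $y_1+y_2$ and $\tilde y_1+\tilde y_2$. Therefore

$$(\partial_{y_1}-\partial_{y_2})(\partial_{\tilde y_1}-\partial_{\tilde y_2})\Psi_T\to0$$

locally uniformly. By part 2 of Condition A, $\|L_x-L_{x^\circ}\|_{L^2}^2$ equals the integral of this derivative over a square of side $d$, plus $o(T^{-2})$. Taking square roots completes the proof. □

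### A.3 The Power Bound

**Lemma A.2** *Under Assumption 1 with $c>1$, Condition A implies both conclusions of Theorem 1.*

**Proof.** The total mass $\sqrt T\|a\|^2$ is bounded. Move the masses of rows $2,\dots,P$ to row 1, one at a time. The errors in Lemma A.1 sum to $o(1)$. The resulting distribution depends only on $\|a\|$, which proves the first conclusion.

Rows $2,\dots,P$ now have mass zero, so we may regard them as tilted. Move the mass of row 1 to them in equal parts. The errors again sum to $o(1)$. Each of these rows ends with a tilt $h$ satisfying

$$h^2=\frac{\|a\|^2}{(P-1)(1+s)^2}.$$

Give each tilt an independent fair sign, which does not change the Gram distribution. Even if all rows and magnitudes are revealed, the likelihood ratio against the null is just

$$\prod_{j=2}^P(1+\Delta_j),\qquad 1+\Delta_j=\frac{\cosh(h\psi'r_j)}{E_0[\cosh(h\psi'r_j)\mid\text{magnitudes}]}.$$

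Work under the null, given the magnitudes. The moments of $h\psi'r_j$ are bounded by those of a Gaussian variable with the same variance, $\tau_j^2=h^2\sum_t\psi_t^2(1+v_{j,t}^2)$. By Rosenthal's inequality and a union bound, with probability tending to one we have, uniformly in $j$,

$$\tau_j^2=h^2T(1+s)(1+o(1)),\qquad\sum_tv_{j,t}^4\le CT.$$

In particular, $\tau_j^2=O(T^{-1/2})$. The $\Delta_j$ are independent and centered, and

$$\Delta_j=\tfrac12\big((h\psi'r_j)^2-\tau_j^2\big)+O_{L^4}(\tau_j^4).$$

Since $\operatorname{Var}[(h\psi'r_j)^2]=2\tau_j^4-2h^4\sum_t\psi_t^4v_{j,t}^4$, we obtain $\sum_jE[\Delta_j^2]\to\lambda^2$ and $\sum_jE[\Delta_j^4]\to0$.

By Lyapunov's theorem, the log likelihood ratio converges in distribution to $N(-\lambda^2/2,\lambda^2)$. Le Cam's lemmas and the Neyman-Pearson lemma bound the limiting power of every test by $\Phi(\lambda-\zeta)$. □

**Proof of Theorem 1.** Choose $\bar m>E[v^4]$ with $2\bar m<c-1$. Let $\mathcal A$ require that both rows satisfy $\max_t|v_t|\le T^{0.23}$ and $\sum_tv_t^4\le\bar mT$. Let $\mathcal B$ require the same of all four rows.

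By the Markov and Rosenthal inequalities, the failure probability is $O(T^{-1.07}+T^{-9/8})$. This proves part 1 of Condition A. Part 2 is exact.

On $\mathcal B$, the bound $\cosh u\le e^{u^2/2}$ and the Cauchy-Schwarz inequality give

$$K\le\exp\Big(\sum_{t,k,l}\Theta_{kl}^2v_{k,t}^2\tilde v_{l,t}^2\Big)\le e^{\bar mT\|\Theta\|^2}.$$

Part 3 follows from (A.2), for any $\delta'$ with $2(1+\delta')\bar m<c-1$. Now apply Lemma A.2. □

**Proof of Proposition 2.** The preceding verification of Condition A, and Steps 1 and 2 of Lemma A.1, use only uniform moment bounds. Thus $\Psi_T$ is analytic in the masses and bounded on a fixed polydisc, uniformly over pairs of assets.

By Cauchy's estimates, deleting mass $d$ from one row costs at most $Cd+o(1/T)$ in total variation. Deleting all the masses costs at most $C\sqrt T\|a\|^2+o(1)=o(1)$. □

## B Proof of Theorem 3(a)

By Lemma A.2, it suffices to verify Condition A. We first choose $\delta$ small in terms of $\gamma$, and then $\delta_0$ small in terms of both. Since $c_*=s^2/(4q\log(1/q))$, a small $\delta_0$ forces $q$ to be small. Put

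$$\ell=\log(1/q),\qquad n=qT,\qquad S=sT,\qquad Q=\frac{S^2}{4N}.$$

We have $Q/(n\ell)\to c_*/(c-1)$. For large $T$, therefore,

$$Q\le(1-\gamma/4)n\ell,\qquad b^4/N\le4\ell/n,\qquad S/N\le\delta. \tag{B.1}$$

Constants in $O(\delta)$ are absolute. "Exponentially small" means at most $e^{-rT}$ for some $r>0$ and all large $T$.

The amplitudes have little effect at this scale. We have $\|M-V\|=O(T^{1/4})$, and the density of the tilted signs is at most $e^{O(T^{3/4})}$. Setting the amplitudes to zero thus changes each exponential bound below by a factor $e^{o(T)}$.

*Step 1: The truncation.* Let $v_1,v_2$ be the rows of $V$, with supports $D_1,D_2$. Let $\mathcal A_0$ require that

$$(1-\delta)n\le|D_k|\le(1+\delta)n\quad(k=1,2),\qquad|D_1\cap D_2|\le\delta n.$$

Let $\mathcal A$ require, in addition, that

$$\|Yv_k\|^2\le\|v_k\|^2\big(N+(1+4\delta)S\big),\qquad k=1,2. \tag{B.2}$$

Let $\mathcal B$ require $\mathcal A_0$ of both copies, together with $|D_k\cap\tilde D_l|\le n/100$ for all $k,l$.

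Binomial tail bounds show that $\mathcal A_0$ and $\mathcal B$ fail with exponentially small probability. Given $F$ and $V\in\mathcal A_0$, the variable $\|Yv_k\|^2/\|v_k\|^2$ is noncentral $\chi_N^2$, with noncentrality at most $(1+2\delta)S+o(T)$. Hence (B.2) also fails with exponentially small probability. This proves part 1 of Condition A.

*Step 2: Small overlaps.* Put $I_{kl}=v_k'\tilde v_l/b^2$. With fair signs, (A.2) and (B.1) give

$$E\big[\mathbf 1_{\mathcal B}e^{1.1\langle\Theta,V\tilde V'\rangle}\big]\le\sum_{k,l}E\big[\mathbf 1_{\mathcal B}e^{10\ell I_{kl}^2/n}\big]. \tag{B.3}$$

Given $j=|D_k\cap\tilde D_l|$, the variable $I_{kl}$ is a sum of $j$ fair signs.

- If $j\le\sqrt q\,n$, the conditional expectation is at most $(1-20\ell\sqrt q)^{-1/2}\le2$.
- If $\sqrt q\,n<j\le n/100$, the integrand is at most $q^{-j/10}$. This value of $j$ has probability at most $\binom Tjq^{2j}\le(e\sqrt q)^j$.

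The resulting series is geometric, so (B.3) is bounded. Jensen's inequality gives part 3 of Condition A.

Next, except with exponentially small probability, all four cross-intersections have size at most $2qn$. If also $V\in\mathcal A_0$, the noncentrality of $\|Y^*v_k\|^2/\|v_k\|^2$ is at most $(1+3\delta)S$. Thus (B.2) fails for $Y^*$ with exponentially small probability, and the same holds for the second copy.

By Hölder's inequality and (B.3), the contribution of $\mathcal B$ to (A.1) differs from $\Psi_T$ by an exponentially small amount. It remains to bound the contribution of $\mathcal B^c$.

*Step 3: Large overlaps.* Fix $V,\tilde V\in\mathcal A_0$, and label their rows $v_1,v_2$ and $v_3,v_4$. Put $\rho_{jk}=v_j'v_k/S$. Then $\rho_{jj}=1+O(\delta)$ and $\rho_{12},\rho_{34}=O(\delta)$.

Write $\sum_\times$ for a sum over the four cross pairs, $k\in\{1,2\}$ and $l\in\{3,4\}$. Let $\tau_j$ be half the larger value of $|\rho|$ over the two cross pairs containing $j$. Define

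$$B=\frac1N\sum_j\tau_jv_jv_j',\qquad W=FV+\tilde F\tilde V.$$

Both indicators in (A.1) can equal one only if $\operatorname{tr}(Y^*BY^{*\prime})\le(N+(1+4\delta)S)\operatorname{tr}B$. At zero amplitudes,

$$E_Z\big[e^{-\operatorname{tr}(Y^*BY^{*\prime})/2}\big]=\det(I+B)^{-N/2}e^{-\operatorname{tr}(WB(I+B)^{-1}W')/2}.$$

Use Markov's inequality and $\log(1+u)\ge u-u^2/2$. The logarithm of the conditional probability that both indicators equal one is at most

$$\frac{(1+4\delta)S}2\operatorname{tr}B+\frac N4\operatorname{tr}B^2-\frac{\operatorname{tr}(WBW')}{2(1+\operatorname{tr}B)}.$$

Here $\operatorname{tr}B=O(\delta)$ and $\|Wv_j\|^2\ge(1-\|\Theta\|)S^2\sum_k\rho_{jk}^2$. The last display is therefore at most

$$Q\Big[\sum_j\tau_j^2+2\sum\nolimits_\times\rho_{kl}^2(\tau_k\tau_l-\tau_k-\tau_l)+O(\delta)+C\|\Theta\|\Big],$$

with an absolute constant $C$.

Now integrate over $\Theta$. By (A.2), the Gaussian bound $E[e^{u\|\Xi\|}]\le e^{u^2/2+2u}$, and $Q/S\le\delta$,

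$$\log E\big[e^{\langle\Theta,V\tilde V'\rangle+CQ\|\Theta\|}\big]\le Q\Big[2\sum\nolimits_\times\rho_{kl}^2+O(\delta)\Big]+o(T).$$

Given $V$ and $\tilde V$, the logarithm of the expectation in (A.1) is thus at most

$$Q\Big[\sum_j\tau_j^2+2\sum\nolimits_\times\rho_{kl}^2(1-\tau_k)(1-\tau_l)+O(\delta)\Big]+o(T).$$

We have $\sum_j\tau_j^2\le\frac12\sum_\times\rho_{kl}^2$, and $|\rho_{kl}|/2\le\tau_k,\tau_l\le1$. Moreover, for $0\le u\le2$,

$$u-\frac{u^2}2-2u^2\Big(1-\frac u2\Big)^2=\frac{u(1-u)^2(2-u)}2\ge0.$$

The logarithm is consequently at most

$$Q\Big[\sum\nolimits_\times|\rho_{kl}|+O(\delta)\Big]+o(T). \tag{B.4}$$

*Step 4: Counting.* Let $j=|(D_1\cup D_2)\cap(\tilde D_1\cup\tilde D_2)|$. When both copies satisfy $\mathcal A_0$, we have $n\sum_\times|\rho_{kl}|\le j+6\delta n$. If $\mathcal B$ fails, then also $j>n/100$. Each such value of $j$ has probability at most $\binom Tj(4q^2)^j\le(400eq)^j$.

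By (B.1) and (B.4), the contribution of $\mathcal B^c$ to (A.1) is at most

$$\sum_{j>n/100}\exp\Big(-\frac\gamma4\ell j+7j+O(\delta)n\ell+o(T)\Big).$$

This is exponentially small once $\delta$ and $q$ are small in terms of $\gamma$. Part 2 of Condition A follows. □

## C Proof of Theorem 3(b)

Take $\delta=2^{-12}\gamma$, and then $\delta_0$ sufficiently small. Put

$$\ell=\log(1/q),\qquad H=qT\ell,\qquad\nu=\frac{2\ell}{b^2}=\frac s{2c_*}.$$

Both $q$ and $\nu$ are small. There are at most $(2e/q)^{qT}\le\exp((1+2/\ell)H)$ patterns.

In this appendix, $U$ is the residual matrix on the first $T_1$ dates, with rows $g_j+bJ_j$. We have $R^{(1)}\Pi=U\Pi$. The entries of $U$ are independent, centered and sub-Gaussian, so its operator norm is at most $C\sqrt T$ with probability tending to one. Uniformly over patterns with $\|e-\Pi e\|^2\le\sqrt T$, it follows that

$$\|U\Pi e\|^2/n_0=\|Ue\|^2/n_0+O_P(T^{3/4}). \tag{C.1}$$

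Assertions about random quantities in Steps 1 to 3 hold with probability tending to one.

*Step 1: Every retained pattern overlaps the jumps of some asset.* Fix a pattern $e$, and put $\xi_j=bJ_j'e/\sqrt{n_0}$. For $0\le\rho\le1/16$, apply Chernoff's bound with parameter $u=8\rho\ell\le\ell/2$. Since $q(\cosh u-1)\le\sqrt q\,u^2/2\le4\rho^2\ell$,

$$\Pr(|J_j'e|\ge\rho n_0)\le2\exp(-4\ell\rho^2n_0).$$

Let $\mathcal G_j=\{|J_j'e|\le n_0/16\}$. The last bound implies $\Pr(|\xi_j|\ge x,\ \mathcal G_j)\le2\exp(-2\nu x^2)$ for all $x\ge0$.

The variable $Y_j=(Ue)_j/\sqrt{n_0}$ is $\xi_j$ plus an independent standard Gaussian variable. For small $\nu$, it follows that $E[\exp(1.1\nu Y_j^2)\mathbf 1_{\mathcal G_j}]$ is bounded. By the central limit theorem and uniform integrability,

$$E[\exp(\nu Y_j^2)\mathbf 1_{\mathcal G_j}]\to(1-2\nu(1+s))^{-1/2}.$$

The left side is the same for every pattern.

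The rows are independent, $\nu sT=2H$, and $P\nu^2=(c/c_*)H+o(T)$. Apply Markov's inequality and a union bound. The probability that some pattern satisfies every $\mathcal G_j$ and also

$$\sum_jY_j^2\ge P(1+s)+(1-4\delta)sT$$

is at most

$$\exp\Big(H\Big[1+\frac2\ell-2(1-4\delta)+\frac c{c_*}(1+s)^2(1+O(\nu))\Big]+o(T)\Big).$$

The bracket is negative, because $c/c_*<1-\gamma$. By (4) and (C.1), every retained pattern therefore satisfies $|J_j'e|>n_0/16$ for some $j$.

*Step 2: The list is short.* Every row has between $n_0$ and $(1+2\delta)n_0$ jumps. Suppose that $k$ listed patterns satisfy $|J_j'e|>n_0/16$ for the same $j$. Sum them with the appropriate signs and apply the Cauchy-Schwarz inequality:

$$(kn_0/16)^2\le2n_0\big(kn_0+2^{-10}k^2n_0\big).$$

Thus $k\le1024$. The list has at most $1024P$ members and never reaches its cap.

*Step 3: The list finds the mispriced asset.* Let $i$ maximize $|\alpha_i|$. Let $e^*$ keep the first $n_0$ nonzero entries of $J_i$.

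Its signs are fair, so $\|e^*-\Pi e^*\|^2$ has conditional mean at most two. It is independent of $g_i$ and of the other rows, so

$$\|Ue^*\|^2/n_0=P(1+s)+b^2n_0+o_P(T).$$

Hence $e^*$ is retained, and some listed $e$ has $|e'e^*|>2^{-10}n_0$. This implies $|J_i'e|\ge2^{-11}n_0$.

A Gaussian union bound gives $|g_i'e|\le2n_0\sqrt\ell$ for all patterns, and $\sqrt\ell/b=\sqrt{\nu/2}$ is small. Replacing $e$ by $\Pi e$ changes coordinate $i$ of $Ue$ by $O_P(T^{3/4})$. Therefore $|(U\Pi e)_i|\ge2^{-12}bn_0$. The corresponding portfolio has $|w_i|\ge r$ for a constant $r>0$.

Choose the first listed portfolio that maximizes $|w_i|$, and set $w=0$ if the list is empty. Signed permutations of the other rows of $U$ preserve the distribution of $U$, the list, and this choice. Consequently,

$$E\Big[\Big(\sum_{j\ne i}w_j\alpha_j\Big)^2\Big]\le\frac{\|\alpha\|^2}{P-1}=o\Big(\frac{\log P}T\Big).$$

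It follows that $|w'\alpha|\ge r|\alpha_i|/2$.

*Step 4: Power and size.* With probability tending to one, the sample variance of the factor is bounded away from zero in every block. Condition on the factor and on the first $T_1$ observations. For each portfolio, the block intercepts are independent. Each equals $w'\alpha$ plus a weighted sum of the $w'\varepsilon_t$, with weights that sum to one and are $O(\log P/T)$.

Under the alternative, each intercept has variance $O(\log P/T)$. Take the constant $C$ in the theorem large. By Chebyshev's inequality, each intercept of the portfolio in Step 3 has the sign of $w'\alpha$ with probability at least $0.9$. The test therefore rejects with probability tending to one.

Under any of the stated nulls, $w'\Sigma_P^{1/2}u_t$ either vanishes or has kurtosis bounded uniformly in $w$ and $\Sigma_P$. By the Berry-Esseen theorem, each strict sign of an intercept has probability at most $0.55$ for large $T$. Hoeffding's inequality and a union bound over the list bound the rejection probability by

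$$2P^2\exp\big(-2(0.2)^2\cdot30\log P\big)+o(1)=2P^{-0.4}+o(1),$$

which tends to zero. □
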